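\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\bh}{\mathbf h}\newcommand{\bu}{\mathbf u}\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}\newcommand{\bx}{\mathbf x}\newcommand{\bz}{\mathbf z}
\newcommand{\bg}{\mathbf g}\newcommand{\bF}{\mathbf F}\newcommand{\bG}{\mathbf G}
\newcommand{\bP}{\mathbf P}\newcommand{\bC}{\mathbf C}\newcommand{\bI}{\mathbf I}
\newcommand{\bL}{\mathbf L}\newcommand{\bQ}{\mathbf Q}\newcommand{\bU}{\mathbf U}
\newcommand{\Sig}{\bm\Sigma}\newcommand{\bmu}{\bm\mu}\newcommand{\bth}{\bm\theta}
\newcommand{\Del}{\bm\Delta}\newcommand{\E}{\mathbb E}\newcommand{\Prob}{\mathbb P}
\newcommand{\He}{\mathrm H}\newcommand{\CN}{\mathcal{CN}}\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}\newcommand{\cL}{\mathcal L}\newcommand{\cV}{\mathcal V}
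\DeclareMathOperator{\ph}{ph}\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Prior-Free Optimal Regret of\\ Thompson-Sampling Beamforming for RIS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reconfigurable intelligent surface (RIS) can learn its cascaded channel while carrying data if its phases are selected by Thompson sampling. The existing regret guarantee for this policy assumes a correctly specified Rayleigh prior and a growth condition on the collected information. This paper removes both assumptions without changing the policy. With $N$ elements and noise variance $\sigma^2$, we prove that the received-power regret over $T$ slots on every fixed channel $\bh$ is at most an absolute constant times $\|\bh\|_1(N+\|\bh\|_2^2)(N+\sigma\sqrt T)$. The bound has no logarithmic factor, and it extends to correlated and low-rank working priors. Under Rayleigh fading, the regret is of exact order $N^2\min\{T,N+\sigma\sqrt T\}$ for all $N\ge2$, $\sigma$ and $T$, and no policy has a smaller order. On each channel without zero entries, the long-run regret is within an absolute factor of that of the best policy that is told all channel amplitudes. We also show that the earlier growth condition fails for every $N\ge2$.
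\end{abstract}

\section{Introduction}

A reconfigurable intelligent surface (RIS) strengthens a blocked wireless link by making many reflected signals add coherently at the receiver. The required phases depend on a cascaded channel that the passive surface cannot measure. Each phase configuration yields only one complex observation, so a separate training stage is expensive for a large surface.

Xu, Chen and Kam \cite{XCK} avoid such a stage by Thompson sampling (TS). In each slot, their policy draws a channel from a Gaussian posterior and aligns the RIS with the draw. Their main guarantee \cite[Theorem 2]{XCK} gives sublinear Bayesian regret under two assumptions. First, the channel is drawn from the prior $\CN(\mathbf 0,\bI)$ used by the policy. Second, the smallest eigenvalue of the accumulated information grows at least as $t^\alpha$ for some $\alpha>1/2$. The first assumption excludes the line-of-sight (LOS) and hybrid near-/far-field channels that motivate the design. The second is supported in \cite{XCK} by simulation only.

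The theory of linear bandits, developed for real observations in dimension $d$, treats related questions. When the Gaussian prior is correct, Zhu, Duchi and Van Roy \cite{ZDV} bound the Bayesian regret of TS by $\sigma d\sqrt T$ plus an additive burn-in term, up to logarithmic factors. In the RIS scaling, this corresponds to a received-power regret of $N^2(N+\sigma\sqrt T)$ times logarithms, on average over Rayleigh channels. Such an average gives no guarantee for a particular channel. Indeed, on some action sets TS with a wrong prior has linear regret over horizons exponential in $d$ \cite{HB}.

Guarantees for a fixed parameter have relied on a modified sampler or on special geometry. Inflating the sampling covariance by a factor of order $d$ gives regret $\widetilde O(d^{3/2}\sqrt T)$ \cite{AG,AL}. Gopalan \cite{Gop} obtains $O((1+\sigma)d\sqrt T)$, for actions and parameters in the unit ball, with samplers that refresh their mean only at selected times. For unmodified TS, Abeille, Janz and Pike-Burke \cite{AJP} prove $O(d\sqrt T\log T)$ when the squared support function of the action set is smooth and strongly convex; see \cite{GBB,BAJC} for later work on such sets. Whether these geometric assumptions can be dropped is asked in \cite{Gop}. For an RIS with $N\ge2$, both fail. The squared support function is $\|\bh\|_1^2$, which has kinks where an entry vanishes and is constant on the segment between two coordinate vectors.

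This paper shows that unmodified TS is nevertheless order-optimal for RIS beamforming without any statistical model of the channel. There are three difficulties. The posterior need not describe the true estimation error, so the usual exchange of the true and sampled channels is unavailable. Standard determinant and confidence bounds lose a factor $\log T$. Finally, at high signal-to-noise ratio (SNR) the same bounds lose a factor $\log(N/\sigma^2)$ in the burn-in term. Our contributions are as follows.

\begin{itemize}
\item We prove that phase alignment with a complex Gaussian sample probes the actual estimation error with constant probability. This yields a regret decomposition for each fixed channel.
\item We prove that the policy of \cite[Algorithm 1]{XCK}, with the prior $\CN(\mathbf 0,\bI)$, satisfies
\[
\cR_T(\bh)\le C\|\bh\|_1(N+\|\bh\|_2^2)(N+\sigma\sqrt T)
\]
for all $\bh$, $N$, $\sigma$ and $T$, with an absolute constant $C$. The theorem covers every prior covariance and every fixed scaling of the sampling covariance. The rank of the prior then replaces $N$ as the dimension.
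\item We prove lower bounds for all policies. They match the upper bound under Rayleigh fading in every parameter regime. They also match it as $T\to\infty$ for every profile of positive amplitudes.
\item We show that the growth condition of \cite{XCK} cannot hold when $N\ge2$, and that the decomposition used there cannot give a rate better than $T^{3/4}$.
\end{itemize}

Section II gives the model, and Section III describes the policy. Section IV states the regret bounds, and Section V concludes. The proofs are in the appendices.

\section{System Model and Bandit Formulation}

\subsection{System Model}

We use the single-antenna model of \cite{XCK}. The cascaded channel $\bh\in\mathbb C^N$ is constant over the horizon. In slot $t$, the controller selects $\bb_t\in\mathbb C^N$ with unit-modulus entries, using past observations and private randomness. We write $\bu_t$ for the complex conjugate of $\bb_t$. The pilot observation is
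\begin{equation}
y_t=\bb_t^\top\bh+\xi_t=\bu_t^\He\bh+\xi_t,
\end{equation}
where the $\xi_t\sim\CN(0,\sigma^2)$ are independent and $\sigma>0$ is known. Let $\cF_t$ be generated by $(\bu_s,y_s)_{s\le t}$, and let $\bG_t=\sum_{s\le t}\bu_s\bu_s^\He$.

Define $\ph(z)=z/|z|$ with $\ph(0)=1$, applied to vectors entrywise. The configuration $\bu_\star=\ph(\bh)$ attains the largest received power $\|\bh\|_1^2$. Unless a channel distribution is specified, $\bh$ is deterministic and expectations are over the noise and the policy.

\subsection{Regret Criteria}

The received-power regret on the channel $\bh$ is
\begin{equation}
\cR_T(\bh)=\E\sum_{t=1}^T\big(\|\bh\|_1^2-|\bb_t^\top\bh|^2\big).
\end{equation}
Its average over a channel distribution is the Bayesian regret $\cR_T$ studied in \cite{XCK}. We also use the amplitude regret $\cL_T(\bh)=\E\sum_{t\le T}\ell_t$, where
\begin{equation}\label{eq:ell}
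\ell_t=\|\bh\|_1-\Re(\bu_t^\He\bh)=\frac12\sum_{n=1}^N|h_n|\,|u_{t,n}-u_{\star,n}|^2 .
\end{equation}
Factoring the difference of squares gives
\begin{equation}\label{eq:RL}
\cR_T(\bh)\le2\|\bh\|_1\cL_T(\bh).
\end{equation}
With payload fraction $\eta$, the effective rate at received power $x$ is $U(x)=\eta\log_2(1+x/\sigma^2)$. Since $U$ is concave and $U(0)=0$, the expected cumulative rate loss on a channel $\bh\ne\mathbf 0$ satisfies
\begin{equation}\label{eq:rate}
\cR_T^{\rm rate}(\bh)\le U(\|\bh\|_1^2)\,\cR_T(\bh)/\|\bh\|_1^2 .
\end{equation}

\section{Thompson-Sampling Beamforming with a Working Prior}

\subsection{Posterior Recursion and RIS Configuration}

The policy has two inputs: a nonzero covariance $\Sig_0\succeq\mathbf 0$ and a scaling factor $\rho>0$. We call $\CN(\mathbf 0,\Sig_0)$ the \emph{working prior}, because the channel need not follow it. Starting from $\bmu_0=\mathbf 0$, in slot $t$ the policy draws $\bh_t'\sim\CN(\bmu_{t-1},\rho\Sig_{t-1})$ and applies $\bu_t=\ph(\bh_t')$. With $w_t=\bu_t^\He\Sig_{t-1}\bu_t$, it then updates
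\begin{equation}\label{eq:update}
\bmu_t=\bmu_{t-1}+\frac{\Sig_{t-1}\bu_t(y_t-\bu_t^\He\bmu_{t-1})}{\sigma^2+w_t},\qquad
\Sig_t=\Sig_{t-1}-\frac{\Sig_{t-1}\bu_t\bu_t^\He\Sig_{t-1}}{\sigma^2+w_t}.
\end{equation}
We denote this policy by $\mathrm{TS}(\Sig_0,\rho)$. It uses neither the horizon nor a bound on $\bh$. Theorem 2 of \cite{XCK} concerns $\mathrm{TS}(\bI,1)$, and other values of $\rho$ are examined there numerically. Throughout, $x\lesssim y$ means that $x\le Cy$ for a constant $C$ depending only on $\rho$.

\subsection{Least-Squares Form}

Let $\Sig_0$ have rank $r$ and range $\cV$, and suppose that $\bh\in\cV$. This is no restriction when $\Sig_0\succ\mathbf 0$. Write $\Sig_0=\bF\bF^\He$ with $\bF\in\mathbb C^{N\times r}$, and write $\bh=\bF\bth$. The recursion \eqref{eq:update} is recursive least squares. Thus $\Sig_t=\bF\bP_t^{-1}\bF^\He$ and $\bmu_t=\bF\hat\bth_t$, where $\bP_t=\bI_r+\sigma^{-2}\bF^\He\bG_t\bF$ and $\hat\bth_t$ minimizes
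\[
J_t(\bx)=\|\bx\|_2^2+\sigma^{-2}\sum_{s\le t}|y_s-\bu_s^\He\bF\bx|^2 .
\]
We define the estimation error, the prediction error and the normalized error by
\[
\be_t=\bmu_t-\bh,\qquad \epsilon_t=\bu_t^\He\be_{t-1},\qquad
\beta_t^2=(\hat\bth_t-\bth)^\He\bP_t(\hat\bth_t-\bth)=J_t(\bth)-\min J_t .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:dom}
\be_t\be_t^\He\preceq\beta_t^2\Sig_t .
\end{equation}

\section{Performance Analysis}

We first bound the regret by quantities that the least-squares recursion controls. We then give the main bound and its converse, and finally return to the growth condition of \cite{XCK}.

\subsection{Regret Decomposition for a Fixed Channel}

The following lemma shows that aligning phases with a Gaussian sample excites every component of its covariance. Here and below, fractions $0/0$ are read as $0$.

\begin{lem}[\textbf{Phase Excitation}]\label{lem:exc}
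Let $\bg\sim\CN(\bmu,\Sig)$, let $\bu=\ph(\bg)$, and let $a_n\ge(\E|g_n|^2)^{1/2}$. If $\mathbf 0\preceq\bC\preceq\Sig$ and $\bC$ has rank at most $k$, where $k\ge1$, then
\[
\Prob\Big(\sqrt{\bu^\He\bC\bu}\ge\frac{c_0}{\sqrt k}\sum_{n=1}^N\frac{C_{nn}}{a_n}\Big)\ge\frac14,\qquad c_0=\frac1{25600}.
\]
\end{lem}
\begin{proof}
See Appendix \ref{app:exc}.
\end{proof}

The idea of resampling one component and using convexity of the support function appears in \cite{AJP}. Here strong convexity is replaced by the fact that a circular perturbation of a complex entry has a part that rotates its phase. This fact underlies the complex uniform convexity of $L^1$, proved by Globevnik \cite{Glo}.

To measure the error relative to each channel entry, put
\begin{equation}
s_{t,n}^2=[\Sig_t]_{nn},\qquad d_{t,n}^2=|e_{t,n}|^2+s_{t,n}^2,\qquad
\psi_t=\sum_{n=1}^N\frac{d_{t,n}^2}{|h_n|+d_{t,n}},\qquad S_T=\sum_{t=0}^{T-1}\E\psi_t .
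\end{equation}
The summand of $\psi_t$ is quadratic for small errors and linear for large ones. It remains finite on faded elements.

\begin{thm}[\textbf{Prior-Free Regret Decomposition}]\label{thm:dec}
For every $\bh\in\cV$, the policy $\mathrm{TS}(\Sig_0,\rho)$ satisfies
\begin{equation}\label{eq:dec}
\cL_T(\bh)\lesssim S_T\lesssim\E\sum_{t=1}^T\big(\sqrt{rw_t}+\beta_{t-1}|\epsilon_t|\big).
\end{equation}
\end{thm}
\begin{proof}
See Appendix \ref{app:dec}.
\end{proof}

The variance $w_t$ and the error $\epsilon_t$ in \eqref{eq:dec} are measured along the configuration that is actually applied. Hence no lower bound on the eigenvalues of $\bG_t$ is needed.

\subsection{Unconditional Regret Bound}

Let $\Sig_0^\dagger$ be the pseudoinverse of $\Sig_0$, and define
\begin{equation}
M=r+\bh^\He\Sig_0^\dagger\bh=r+\|\bth\|_2^2,\qquad D=\sqrt{rN\lambda_{\max}(\Sig_0)} .
\end{equation}

\begin{thm}[\textbf{Regret on Every Channel}]\label{thm:main}
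For each $\rho>0$ there is a constant $C_\rho$ such that, for all $N$, $\sigma$, $\Sig_0$, all $\bh\in\cV$ and all $T\ge1$, the policy $\mathrm{TS}(\Sig_0,\rho)$ satisfies
\begin{align}
\cL_T(\bh)&\le C_\rho M(D+\sigma\sqrt T),\label{eq:main1}\\
\cL_T(\bh)&\le C_\rho\, r\sigma\sqrt T+K,\label{eq:main2}
\end{align}
where $K=K(\bh,\Sig_0,\sigma,\rho)<\infty$ does not depend on $T$. In particular, for $\Sig_0=\bI$ and every $\bh\in\mathbb C^N$,
\begin{equation}\label{eq:main3}
\cR_T(\bh)\le2C_\rho\|\bh\|_1(N+\|\bh\|_2^2)(N+\sigma\sqrt T).
\end{equation}
\end{thm}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

By \eqref{eq:main2}, a mismatch between the channel and the working prior adds to the bound only a term independent of $T$. For a LOS channel with $|h_n|=1$, in the near or the far field, \eqref{eq:rate} and \eqref{eq:main3} show that the total rate loss is at most that of $O(N+\sigma\sqrt T)$ slots of transmission with perfect channel knowledge.

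The theorem also quantifies the value of known structure. Suppose that $\|\bh\|_2^2\le N$ and that $\bh$ lies in a known $r$-dimensional subspace, such as the span of $r$ angle-distance atoms. Let $\Sig_0$ be $N/r$ times the orthogonal projector onto that subspace. Then $D=N$ and $M\le2r$, so $\cR_T(\bh)\lesssim rN(N+\sigma\sqrt T)$, whatever the coherence of the atoms.

\subsection{Lower Bound and Optimality}

The converse applies even to controllers that know the channel amplitudes and may attenuate the reflecting elements.

\begin{thm}[\textbf{Lower Bound with Known Amplitudes}]\label{thm:low}
Fix $a_1\ge\dots\ge a_N\ge0$, and let $h_n=a_ne^{j\phi_n}$ with independent uniform phases $\phi_n$. Every policy with $|b_{t,n}|\le1$, possibly depending on $(a_n)$, $\sigma$ and $T$, has Bayesian regret
\[
\cR_T\ge\frac1{512}\Big(\sum_{n=1}^Na_n\Big)\sum_{n=2}^N\min\{a_nT,\sigma\sqrt T\}.
\]
\end{thm}
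\begin{proof}
See Appendix \ref{app:low}.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:low} determine the order of the regret in the setting of \cite{XCK}, and also its long-run order on individual channels.

\begin{cor}[\textbf{Exact Order of the Regret}]\label{cor:opt}
Let $N\ge2$, and put $\Phi=N^2\min\{T,N+\sigma\sqrt T\}$.
\begin{enumerate}
\item For every channel distribution with $\E\|\bh\|_2^3\le\kappa N^{3/2}$, where $\kappa\ge1$, the policy $\mathrm{TS}(\bI,\rho)$ has $\cR_T\lesssim\kappa\Phi$. Rayleigh fading $\bh\sim\CN(\mathbf 0,\bI)$ satisfies this with $\kappa=2$.
\item Under Rayleigh fading, every policy has $\cR_T\ge c\,\Phi$ for an absolute constant $c>0$.
\item For every fixed $\bh$ without zero entries, $\mathrm{TS}(\bI,\rho)$ satisfies
\[
2^{-10}\le\liminf_{T\to\infty}\frac{\cR_T(\bh)}{\|\bh\|_1N\sigma\sqrt T}\le\limsup_{T\to\infty}\frac{\cR_T(\bh)}{\|\bh\|_1N\sigma\sqrt T}\le2C_\rho .
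\]
\end{enumerate}
\end{cor}
\begin{proof}
See Appendix \ref{app:cor}.
\end{proof}

The moment condition holds whenever $\E|h_n|^3\le\kappa$ for all $n$, with arbitrary dependence among the entries. It therefore covers normalized Rician, double-Rayleigh and hybrid multipath channels.

For $r\ge2$, the factor $r$ in \eqref{eq:main2} is also necessary in general. Let $\cV$ consist of the channels that are constant on each of $r$ equal groups of elements. Averaging $\bb_t$ over each group gives an $r$-element problem with attenuation, to which Theorem \ref{thm:low} applies.

\subsection{The Information-Growth Condition}

Let $\bQ_t=\E[\bu_t\bu_t^\He\mid\cF_{t-1}]$. To conclude that the regret is sublinear, \cite[Theorem 2]{XCK} assumes that for some $\alpha\in(1/2,1]$ and $c_\alpha>0$,
\begin{equation}\label{eq:growth}
\Prob\Big(\lambda_{\min}\Big(\sum_{s\le t}\bQ_s\Big)\le c_\alpha t^\alpha\Big)\le q_{t,\alpha},\qquad\sum_{t\le T}\sqrt{q_{t,\alpha}}=o(T).
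\end{equation}
Its proof starts from the decomposition $\cR_T\le4\sqrt2N^{3/2}\sum_{t<T}(\E\tr\Sig_t)^{1/2}$.

\begin{prop}[\textbf{Failure of the Growth Condition}]\label{prop:growth}
Let $N\ge2$ and $\bh\sim\CN(\mathbf 0,\bI)$, and run $\mathrm{TS}(\bI,1)$. For every $\alpha>1/2$ and $c_\alpha>0$, the probability in \eqref{eq:growth} tends to one as $t\to\infty$. Moreover, for fixed $N$ and $\sigma$, we have $\sum_{t<T}(\E\tr\Sig_t)^{1/2}=\Omega(T^{3/4})$.
\end{prop}
\begin{proof}
See Appendix \ref{app:growth}.
\end{proof}

Thus \eqref{eq:growth} never holds for $N\ge2$. The policy approaches the optimal configuration too quickly to collect that much information in the orthogonal directions.

\section{Conclusion}

Unmodified Thompson sampling for RIS beamforming needs neither a correct channel prior nor an excitation assumption. Its regret on each channel is bounded by a burn-in term plus a term of order $\sigma\sqrt T$, without logarithmic factors, and both terms are optimal under Rayleigh fading. The constants are large and have not been optimized. The analysis assumes continuous phases, a known noise variance and a fixed working prior. It does not cover quantized phases or the online refitting of hyperparameters in \cite[Algorithm 2]{XCK}.

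\appendices

\section{Proof of Lemma \ref{lem:exc}}\label{app:exc}

Write $\bC=\bL\bL^\He$ with $\bL\in\mathbb C^{N\times k}$. Take independent $\bz\sim\CN(\mathbf 0,\bI_k)$ and $\bx\sim\CN(\bmu,\Sig-\bC)$, and put $\bm\zeta=\bL\bz$. Both vectors $\bg^\pm=\bx\pm\bm\zeta$ have the law of $\bg$. Let $\bu^\pm=\ph(\bg^\pm)$ and $X_n=\Re[\overline{(u_n^+-u_n^-)}\zeta_n]$. Then
\begin{equation}\label{eq:sumX}
\sum_nX_n\le\big(\|\bL^\He\bu^+\|_2+\|\bL^\He\bu^-\|_2\big)\|\bz\|_2 .
\end{equation}
We have $\pm\Re(\overline{u_n^\pm}\zeta_n)=|g_n^\pm|-\Re(\overline{u_n^\pm}x_n)\ge|g_n^\pm|-|x_n|$. With $p_n=\ph(x_n)$, we also have $2|x_n|=\Re(\bar p_ng_n^+)+\Re(\bar p_ng_n^-)$. Therefore
\[
X_n\ge|g_n^+|+|g_n^-|-2|x_n|\ge|g_n^+|-\Re(\bar p_ng_n^+)\ge\frac{(\Im(\bar p_ng_n^+))^2}{2|g_n^+|}=\frac{(\Im(\bar p_n\zeta_n))^2}{2|g_n^+|}\ge0 .
\]

Suppose that $C_{nn}>0$. Given $\bx$, the variable $\Im(\bar p_n\zeta_n)$ is a real centered Gaussian with variance $C_{nn}/2$. Its modulus is below $\sqrt{C_{nn}}/20$ with probability at most $1/(10\sqrt\pi)<1/16$. Also $\Prob(|g_n^+|>4a_n)\le1/16$. Hence $X_n\ge C_{nn}/(3200a_n)$ outside an event $E_n$ of probability at most $1/8$.

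Let $W=\sum_nC_{nn}/a_n$. By Markov's inequality, $\sum_n\mathbf 1_{E_n}C_{nn}/a_n>W/2$ has probability at most $1/4$, and so does $\|\bz\|_2>2\sqrt k$. Outside these two events, \eqref{eq:sumX} gives $\|\bL^\He\bu^+\|_2+\|\bL^\He\bu^-\|_2\ge W/(12800\sqrt k)$. Thus, with probability at least $1/2$, one of the two norms is at least $c_0W/\sqrt k$. Each has the law of $\sqrt{\bu^\He\bC\bu}$, which proves the lemma.

\section{Proof of Theorem \ref{thm:dec}}\label{app:dec}

Condition on $\cF_{t-1}$, and drop the index $t-1$. For $y\ne0$, we have $|\ph(x)-\ph(y)|\le\min\{2,2|x-y|/|y|\}$. The conditional second moment of $h_{t,n}'-h_n$ is at most $(1+\rho)d_n^2$. By \eqref{eq:ell},
\[
\E[\ell_t\mid\cF_{t-1}]\le2(1+\rho)\sum_{n:h_n\ne0}\min\{|h_n|,d_n^2/|h_n|\}\le4(1+\rho)\psi .
\]
This proves the first inequality in \eqref{eq:dec}.

Apply Lemma \ref{lem:exc} to $\bg=\bh_t'$ with $a_n=\sqrt{1+\rho}\,(|h_n|+d_n)$, and put $c_1=c_0\sqrt{\rho/(1+\rho)}$. The choice $\bC=\rho\Sig$ gives
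\begin{equation}\label{eq:small}
\Prob\Big(\sqrt{rw_t}\ge c_1\sum_n\frac{s_n^2}{|h_n|+d_n}\,\Big|\,\cF_{t-1}\Big)\ge\frac14 .
\end{equation}
If $\beta>0$, then \eqref{eq:dom} permits the rank-one choice $\bC=\rho\be\be^\He/\beta^2$, which gives
\[
\Prob\Big(\beta|\epsilon_t|\ge c_1\sum_n\frac{|e_n|^2}{|h_n|+d_n}\,\Big|\,\cF_{t-1}\Big)\ge\frac14 .
\]
This also holds if $\beta=0$, since then $\be=\mathbf 0$. The two sums add up to $\psi$, so $\E[\sqrt{rw_t}+\beta|\epsilon_t|\mid\cF_{t-1}]\ge c_1\psi/4$. Summing over $t$ completes the proof.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We prove three lemmas and then combine them with Theorem \ref{thm:dec}. Define
\begin{gather*}
Z_t=r+\beta_t^2,\qquad \gamma_t=\ln\det\bP_t,\qquad \tau_t=\sum_ns_{t,n},\qquad
I_t=\frac{w_t+|\epsilon_t|^2}{\sigma^2+w_t},\qquad v_t=\frac{w_t^2}{\sigma^2+w_t},\\
\bar\gamma_m=r\ln\Big(1+\frac{mD^2}{r^2\sigma^2}\Big),\qquad
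\Gamma_m=M+\min\{m,\bar\gamma_m\},\qquad
\Lambda=\ln\Big(1+\frac{D^2}{r\sigma^2}\Big).
\end{gather*}
The definition of $D$ gives $\|\bF^\He\bu_t\|_2^2\le D^2/r$ and $\|\bF\bx\|_1\le D\|\bx\|_2/\sqrt r$. The sequence $\tau_t$ is nonincreasing, with $\tau_0\le\sqrt{N\tr\Sig_0}\le D$. By the arithmetic--geometric mean inequality,
\begin{equation}\label{eq:det}
\ln\det(\bI_r+\omega^{-1}\bF^\He\bG_m\bF)\le r\ln\Big(1+\frac{mD^2}{r^2\omega}\Big)\qquad\text{for all }\omega>0 .
\end{equation}
In particular, $\gamma_t\le\bar\gamma_m$ for $t\le m$.

\subsection{Least-Squares Estimates}

The first lemma uses the standard identity for online ridge regression \cite{AW} and the mixture martingale \cite{APS}. Its last part adapts the use in \cite{ZDV} of a trace potential for slots with $w_t\gg\sigma^2$.

\begin{lem}[\textbf{Cumulative Error Bounds}]\label{lem:ls}
For integers $0\le k<m$,
\begin{gather}
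\beta_m^2\le\|\bth\|_2^2+\sigma^{-2}\sum_{t\le m}|\xi_t|^2,\label{eq:crude}\\
\E\sum_{t=k+1}^mI_t\le\E\beta_k^2+2\E(\gamma_m-\gamma_k),\label{eq:block}\\
\E\sum_{t=1}^mI_t\le2\Gamma_m,\qquad\Big\|\max_{t\le m}Z_t\Big\|_{L^2}\le3\Gamma_m,\qquad\sum_{t>k}v_t\le\tau_k^2 .\label{eq:global}
\end{gather}
\end{lem}
\begin{proof}
Completing the square gives $\min J_t-\min J_{t-1}=|y_t-\bu_t^\He\bmu_{t-1}|^2/(\sigma^2+w_t)$. Together with the matrix determinant lemma, this yields
\begin{equation}\label{eq:inc}
\beta_t^2-\beta_{t-1}^2=\frac{|\xi_t|^2}{\sigma^2}-\frac{|\xi_t-\epsilon_t|^2}{\sigma^2+w_t},\qquad
\gamma_t-\gamma_{t-1}=\ln\Big(1+\frac{w_t}{\sigma^2}\Big).
\end{equation}
This proves \eqref{eq:crude}. Since $d_{t,n}\le(1+\beta_t)s_{0,n}$, it also shows that $S_T$ and the moments used below are finite.

Averaging over $\xi_t$ in \eqref{eq:inc} gives $\E(\beta_t^2-\beta_{t-1}^2)=\E[(w_t-|\epsilon_t|^2)/(\sigma^2+w_t)]$. Hence
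\[
\E\sum_{t=k+1}^mI_t=\E\beta_k^2-\E\beta_m^2+2\E\sum_{t=k+1}^m\frac{w_t}{\sigma^2+w_t}.
\]
Each fraction is at most $\min\{1,\gamma_t-\gamma_{t-1}\}$. This proves \eqref{eq:block} and the first part of \eqref{eq:global}.

By \eqref{eq:inc}, $\exp(\beta_t^2-\gamma_t-\|\bth\|_2^2)$ is the product over $s\le t$ of the likelihood ratios of $\CN(\bu_s^\He\bmu_{s-1},\sigma^2+w_s)$ to $\CN(\bu_s^\He\bh,\sigma^2)$ at $y_s$. It is therefore a nonnegative martingale starting at one. By Ville's inequality, its supremum exceeds $e^x$ with probability at most $e^{-x}$. Thus $\|\max_{t\le m}Z_t\|_{L^2}\le M+\bar\gamma_m+\sqrt2$. By \eqref{eq:crude}, this norm is also at most $M+\sqrt2m$. The second part of \eqref{eq:global} follows.

For the last part, omit the indices with $s_{k,n}=0$, whose rows in $\Sig_t$ vanish for $t\ge k$. For $t>k$, unit modulus and Cauchy--Schwarz give
\[
w_t^2\le\|\Sig_{t-1}\bu_t\|_1^2\le\tau_k\sum_n|[\Sig_{t-1}\bu_t]_n|^2/s_{k,n}.
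\]
By \eqref{eq:update}, it follows that $v_t\le\tau_k\sum_n(s_{t-1,n}^2-s_{t,n}^2)/s_{k,n}$. The sum over $t>k$ telescopes to at most $\tau_k^2$.
\end{proof}

\subsection{Removing the Logarithm of the Horizon}

Small regret keeps the configurations near $\bu_\star$. This limits both the information gain and the normalized error, so we can bound these quantities in terms of $S_m$ itself.

\begin{lem}[\textbf{Localization}]\label{lem:loc}
For integers $1\le t\le m$, let $Y_{t,m}=(m\E\psi_t+S_m)/(\sigma\sqrt m)$. There is a finite $K_1=K_1(\bh,\Sig_0)$ such that
\begin{align}
\E(\gamma_m-\gamma_t)&\lesssim r+\sqrt{rY_{t,m}}\qquad\text{if }m\le4t,\label{eq:loc1}\\
\E Z_t&\lesssim\min\{M,\,r+K_1\E\psi_t\}+\sqrt{rY_{t,m}} .\label{eq:loc2}
\end{align}
\end{lem}
\begin{proof}
\emph{Step 1: Preliminary inequalities.}
Write $\bU_t=[\bu_1,\dots,\bu_t]=\bu_\star\mathbf 1^\top+\Del_t$. Let $\nu_n$ be the Euclidean norm of row $n$ of $\Del_m$, and let $\bar\nu_n=(\E\nu_n^2)^{1/2}$. Both are at most $2\sqrt m$. By \eqref{eq:ell} and Theorem \ref{thm:dec}, we have $\sum_n|h_n|\bar\nu_n^2=2\cL_m(\bh)\lesssim S_m$.

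For $a,d\ge0$ and $0\le\nu\le2\sqrt m$,
\[
d\nu\le4\sqrt m\,\frac{d^2}{a+d}+\frac{a\nu^2}{2\sqrt m}.
\]
Indeed, if $d\ge a$, the first term alone suffices. If $d<a$, use $2d\nu\le\sqrt m\,d^2/a+a\nu^2/\sqrt m$. Consequently,
\begin{equation}\label{eq:dnu}
\E\sum_nd_{t,n}(\nu_n+\bar\nu_n)\lesssim\sigma Y_{t,m}.
\end{equation}

Let $\|\cdot\|_{\rm nuc}$ denote the sum of the singular values. For a matrix $\mathbf X$ of rank at most $r$, a matrix $\bC\succeq\mathbf 0$ and an index $k\le m$,
\begin{equation}\label{eq:nuc}
\ln\det(\bI+\mathbf X\mathbf X^\He)\le2\sqrt{r\|\mathbf X\|_{\rm nuc}},\qquad
\|\bC^{1/2}\Del_k\|_{\rm nuc}\le\sum_n\sqrt{C_{nn}}\,\nu_n .
\end{equation}
The first bound follows from $\ln(1+x^2)\le2\ln(1+x)\le2\sqrt x$ and Cauchy--Schwarz. For the second, expand the product into $N$ rank-one terms, each a column of $\bC^{1/2}$ times a row of $\Del_k$.

\emph{Step 2: Information gain.}
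We have
\[
\bG_m\preceq2m\bu_\star\bu_\star^\He+2\Del_m\Del_m^\He,\qquad t\bu_\star\bu_\star^\He\preceq2\bG_t+2\Del_m\Del_m^\He .
\]
If $m\le4t$, then $\bG_m\preceq18(\bG_t+\Del_m\Del_m^\He)$. Therefore
\[
\gamma_m-\gamma_t\le r\ln18+\ln\det\big(\bI+\sigma^{-2}\Sig_t^{1/2}\Del_m\Del_m^\He\Sig_t^{1/2}\big).
\]
Since $s_{t,n}\le d_{t,n}$, the bounds \eqref{eq:nuc} and \eqref{eq:dnu} and Jensen's inequality give \eqref{eq:loc1}.

\emph{Step 3: A mixture adapted to the configurations.}
For $\bx\in\cV$, define
\[
f(\bx)=\sigma^{-2}\sum_{s\le t}\big(2\Re(\bar\xi_s\bu_s^\He\bx)-|\bu_s^\He\bx|^2\big),\qquad
\|\bx\|_\diamond=\sigma^{-1}\Big(\sqrt t\,|\bu_\star^\He\bx|+\sum_n\bar\nu_n|x_n|\Big).
\]
For each fixed $\bx$, the variable $e^{f(\bx)}$ is a likelihood ratio and has mean one. Also,
\begin{equation}\label{eq:betaf}
\beta_t^2=J_t(\bth)-J_t(\hat\bth_t)=\|\bth\|_2^2-\|\hat\bth_t\|_2^2+f(\be_t).
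\end{equation}
The function $\|\cdot\|_\diamond$ is a deterministic norm on $\cV$. Indeed, if $s_{0,n}=0$, then $x_n=0$ on $\cV$. Otherwise $u_{1,n}$ is uniform on the circle, so $\bar\nu_n>0$.

For a deterministic $\lambda>0$, let $\Pi$ be the probability measure on $\cV$ with density proportional to $\exp(-\|\bx\|_\diamond/\lambda)$. Since $\cV$ has real dimension $2r$, homogeneity gives $\int\|\bx\|_\diamond\,d\Pi=2r\lambda$. Substitute $\bx=\be_t+\bz$ and use the triangle inequality in the density. The function $f(\be_t+\bz)$ equals $f(\be_t)-\sigma^{-2}\bz^\He\bG_t\bz$ plus a real-linear function of $\bz$. Since $\Pi$ is symmetric and $\cosh\ge1$, we obtain
\begin{equation}\label{eq:shift}
\int e^f\,d\Pi\ge\exp\big(f(\be_t)-\|\be_t\|_\diamond/\lambda\big)\int\exp(-\sigma^{-2}\bz^\He\bG_t\bz)\,d\Pi(\bz).
\end{equation}

The density of $\Pi$ is proportional to a product of $N+1$ factors of the form $\exp(-|\mathbf a^\He\bx|)$. Apply to each factor the identity
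\[
e^{-x}=\int_0^\infty e^{-sx^2}\,\frac{e^{-1/(4s)}}{2\sqrt\pi\,s^{3/2}}\,ds,\qquad x\ge0 .
\]
By Tonelli's theorem, $\Pi$ is a mixture of laws $\CN(\mathbf 0,\bC)$, where the random covariance $\bC$ has range $\cV$. We take $\bC$ independent of the data and write $\E_{\bC}$ for the average over it. The Gaussian integral formula, Jensen's inequality and \eqref{eq:nuc} give
\begin{equation}\label{eq:gauss}
-\ln\int e^{-\bz^\He\bG_t\bz/\sigma^2}d\Pi\le\E_{\bC}\ln\det\big(\bI+\sigma^{-2}\bC^{1/2}\bG_t\bC^{1/2}\big)\le2\sqrt{r\sigma^{-1}\E_{\bC}\|\bC^{1/2}\bU_t\|_{\rm nuc}} .
\end{equation}
For every vector $\mathbf a$, we have $\E_{\bC}\sqrt{\mathbf a^\He\bC\mathbf a}=\frac2{\sqrt\pi}\int|\mathbf a^\He\bx|\,d\Pi$. Averaging also over the data and using \eqref{eq:nuc},
\[
\sigma^{-1}\E\,\E_{\bC}\|\bC^{1/2}\bU_t\|_{\rm nuc}\le\sigma^{-1}\E_{\bC}\Big(\sqrt{t\,\bu_\star^\He\bC\bu_\star}+\sum_n\bar\nu_n\sqrt{C_{nn}}\Big)=\frac{4r\lambda}{\sqrt\pi}\le4r\lambda .
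\]
Take logarithms and expectations in \eqref{eq:shift}. Using \eqref{eq:gauss}, $\ln x\le x-1$ and $\E\int e^fd\Pi=1$, we find $\E f(\be_t)\le\E\|\be_t\|_\diamond/\lambda+4r\sqrt\lambda$. The choice $\lambda=1+\E\|\be_t\|_\diamond/r$ gives
\begin{equation}\label{eq:Ef}
\E f(\be_t)\le5r+4\sqrt{r\E\|\be_t\|_\diamond}.
\end{equation}

\emph{Step 4: Normalized error.}
We have
\[
\sqrt t\,|\bu_\star^\He\be_t|\le\|\bU_t^\He\be_t\|_2+\|\Del_t^\He\be_t\|_2\le\sigma\beta_t+\sum_n\nu_n|e_{t,n}| .
\]
Thus $\E\|\be_t\|_\diamond\lesssim\E\beta_t+Y_{t,m}$ by \eqref{eq:dnu}. Let $\Theta_t=\E(\|\bth\|_2^2-\|\hat\bth_t\|_2^2)_+$. From \eqref{eq:betaf}, \eqref{eq:Ef} and $\sqrt{r\E\beta_t}\le r+\E\beta_t$, we get
\[
\E\beta_t^2\le\Theta_t+C\big(r+\E\beta_t+\sqrt{rY_{t,m}}\big),
\]
where $C$ depends only on $\rho$. Since $C\E\beta_t\le(C^2+\E\beta_t^2)/2$, it follows that $\E Z_t\lesssim r+\Theta_t+\sqrt{rY_{t,m}}$.

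Clearly $r+\Theta_t\le M$. Moreover,
\[
\|\bth\|_2^2-\|\hat\bth_t\|_2^2\le2|\bth^\He(\hat\bth_t-\bth)|\le2\|\Sig_0^\dagger\bh\|_\infty\|\be_t\|_1 .
\]
For any $\delta>0$, separating the indices with $d_{t,n}\le\delta|h_n|$ gives $\|\be_t\|_1\le\delta\|\bh\|_1+(1+1/\delta)\psi_t$. A sufficiently small $\delta=\delta(\bh,\Sig_0)$ therefore yields $\Theta_t\le r+K_1\E\psi_t$. This proves \eqref{eq:loc2}.
\end{proof}

\subsection{Removing the Logarithm of the SNR}

\begin{lem}[\textbf{Initial Contraction}]\label{lem:con}
For every integer $t$ with $M\le t\le r\Lambda$, we have $\|\tau_t\|_{L^4}\lesssim D(r/t)^2$.
\end{lem}
\begin{proof}
Put $x=t/r\in[1,\Lambda]$. Since $\tau_t\le D$ and $t\ge x$, it suffices to show that
\begin{equation}\label{eq:tail}
\Prob(\tau_t>D/x^2)\le2e^{-t/32}\qquad\text{whenever }x\ge x_0,
\end{equation}
for some $x_0$ depending only on $\rho$.

Call a slot $i\le t$ \emph{active} if $\beta_{i-1}^2\le3t$ and $\tau_{i-1}>D/x^2$. This event belongs to $\cF_{i-1}$. We have $\|\bth\|_2^2\le t$ and $\|\hat\bth_{i-1}-\bth\|_2\le\beta_{i-1}$. In an active slot, therefore,
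\[
\sum_n(|h_n|+d_{i-1,n})\le\|\bh\|_1+\|\be_{i-1}\|_1+\tau_{i-1}\le\frac D{\sqrt r}(\sqrt t+\sqrt{3t})+D\le4D\sqrt x .
\]
By Cauchy--Schwarz, the sum in \eqref{eq:small} for this slot is at least $\tau_{i-1}^2/(4D\sqrt x)\ge Dx^{-9/2}/4$. So, with conditional probability at least $1/4$,
\[
w_i\ge\omega:=\frac{c_2D^2}{rx^9},\qquad c_2=\frac{c_1^2}{16}.
\]

Let $\chi_i$ indicate that slot $i$ is inactive or that $w_i\ge\omega$. Then $\E[\chi_i\mid\cF_{i-1}]\ge1/4$. By the Azuma--Hoeffding inequality, $\sum_{i\le t}\chi_i\ge t/8$ except with probability $e^{-t/32}$. By the Chernoff bound, $\sum_{i\le t}|\xi_i|^2\le2t\sigma^2$ except with probability $(2/e)^t\le e^{-t/32}$. Suppose that both inequalities hold and that $\tau_t>D/x^2$. By \eqref{eq:crude} and the monotonicity of $\tau_i$, all slots are active. Hence at least $t/8$ of them have $w_i\ge\omega$.

Since $x\le\Lambda$, we have $\sigma^2\le D^2/(r(e^x-1))$, which is at most $\omega$ if $x_0$ is large enough. Thus $\widetilde\bP_i=\bI_r+\omega^{-1}\bF^\He\bG_i\bF$ satisfies $\widetilde\bP_i\preceq\bP_i$, and so $\det\widetilde\bP_i/\det\widetilde\bP_{i-1}\ge1+w_i/\omega$. By \eqref{eq:det},
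\[
\frac x8\ln2\le\frac1r\ln\det\widetilde\bP_t\le\ln(1+x^{10}/c_2).
\]
This is impossible for $x\ge x_0$ if $x_0$ is large enough, which proves \eqref{eq:tail}.
\end{proof}

\subsection{Completion of the Proof}

Since $S_T$ is nondecreasing, we may assume that $T\ge4$ is a power of two. Cauchy--Schwarz and $\sigma^2+w_t\le2\sigma^2+v_t$ give
\[
\sqrt{rw_t}+\beta_{t-1}|\epsilon_t|\le\sqrt{Z_{t-1}I_t(\sigma^2+w_t)}\le\sqrt{Z_{t-1}I_t}\,(\sqrt2\sigma+\sqrt{v_t}).
\]
By Theorem \ref{thm:dec}, $S_T\lesssim A(0,T)+B(0,T)$, where
\[
A(k,m)=\sigma\,\E\sum_{k<t\le m}\sqrt{Z_{t-1}I_t},\qquad B(k,m)=\E\sum_{k<t\le m}\sqrt{Z_{t-1}I_tv_t}.
\]

\emph{The term $B$.}
Two applications of Cauchy--Schwarz and \eqref{eq:global} give
\begin{equation}\label{eq:B}
B(k,m)\le(2\Gamma_m)^{1/2}\Big(\E\Big[\tau_k^2\max_{t\le m}Z_t\Big]\Big)^{1/2}\le\sqrt6\,\Gamma_m\|\tau_k\|_{L^4}.
\end{equation}
Apply $1+x^2y^2\le(1+x)^2(1+y)^2$ with $x=\sigma\sqrt T/D$ and $y=D^2/(r\sigma^2)$. This gives
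\begin{equation}\label{eq:Gam}
\Gamma_T\le M+2r\Lambda+2r\sigma\sqrt T/D .
\end{equation}
Let $t_i=2^i\lceil M\rceil$. If $t_0>r\Lambda$, then \eqref{eq:B}, \eqref{eq:Gam} and $\tau_0\le D$ give
\begin{equation}\label{eq:Bfinal}
B(0,T)\lesssim MD+r\sigma\sqrt T .
\end{equation}
Otherwise, let $p$ be the largest index with $t_p\le r\Lambda$. We have $\Gamma_{t_0}\le3M$ and $\Gamma_{t_{i+1}}\le3t_i$. By \eqref{eq:Gam}, also $\Gamma_T\le5t_p+2r\sigma\sqrt T/D$. Lemma \ref{lem:con} and \eqref{eq:B} now yield
\[
B(0,t_0)\lesssim MD,\qquad B(t_i,t_{i+1})\lesssim\frac{Dr^2}{t_i}\le2^{-i}rD\quad(i<p),\qquad B(t_p,T)\lesssim rD+r\sigma\sqrt T,
\]
where the last sum is empty if $T\le t_p$. Adding these bounds proves \eqref{eq:Bfinal} in this case too.

\emph{The term $A$.}
By \eqref{eq:global}, $A(0,2)\lesssim\sigma M$. Fix $m\in\{4,8,\dots,T\}$, and put
\[
M_m=\min\{M,\,r+4K_1S_m/m\},\qquad H_m=M_m+\sqrt{\frac{rS_T}{\sigma\sqrt m}} .
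\]
Some integer $k\in[m/4,m/2)$ has $\E\psi_k\le4S_m/m$, and hence $Y_{k,m}\le5S_T/(\sigma\sqrt m)$. By \eqref{eq:block} and Lemma \ref{lem:loc},
\[
\E\sum_{m/2<t\le m}I_t\le\E\beta_k^2+2\E(\gamma_m-\gamma_k)\lesssim H_m .
\]
The right side of \eqref{eq:loc2} is concave and increasing in $\E\psi_t$, and the average of $\E\psi_t$ over $m/2\le t<m$ is at most $2S_m/m$. Thus $\sum_{m/2<t\le m}\E Z_{t-1}\lesssim mH_m$. By Cauchy--Schwarz,
\[
A(m/2,m)\lesssim\sigma\sqrt m\,H_m=M_m\sigma\sqrt m+\big(rS_T\sigma\sqrt m\big)^{1/2}.
\]

\emph{Summation.}
Summing over the blocks and adding \eqref{eq:Bfinal} gives
\[
S_T\lesssim M(D+\sigma)+r\sigma\sqrt T+\sigma\sum_{m\in\{4,8,\dots,T\}}M_m\sqrt m+\big(S_T\,r\sigma\sqrt T\big)^{1/2}.
\]
Since $S_T$ is finite, the inequality $C\sqrt{xy}\le(x+C^2y)/2$ lets us absorb the last term. Hence
\begin{equation}\label{eq:final}
S_T\lesssim M(D+\sigma)+r\sigma\sqrt T+\sigma\sum_{m\in\{4,8,\dots,T\}}M_m\sqrt m .
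\end{equation}
Using $M_m\le M$, we obtain $S_T\lesssim M(D+\sigma\sqrt T)$. With Theorem \ref{thm:dec}, this proves \eqref{eq:main1}. It also shows that $S_m/m\to0$, so $M_m\le2r$ for all but finitely many $m$. Substituting this into \eqref{eq:final} proves \eqref{eq:main2}. Finally, $\Sig_0=\bI$ gives $r=D=N$ and $M=N+\|\bh\|_2^2$, so \eqref{eq:main3} follows from \eqref{eq:RL}.

\section{Proof of Theorem \ref{thm:low}}\label{app:low}

We adapt the sign-flipping argument for the Euclidean ball in \cite[Chapter 24]{LS}; see also \cite{RT}. The elements are perturbed in pairs, so that each amplitude and the sum of each pair are preserved.

Pair the elements $2i-1$ and $2i$ for $i\le N/2$. Consider a pair with amplitudes $a\ge a'>0$, and define $\vartheta>0$ by $\vartheta^2=\min\{1,\sigma/(8a'\sqrt T)\}$. By continuity, we can write $\vartheta=\vartheta_1+\vartheta_2$ with $\vartheta_1,\vartheta_2\ge0$ and $a\sin\vartheta_1=a'\sin\vartheta_2$. Give the pair the coefficients $(ae^{j\varsigma\vartheta_1},a'e^{-j\varsigma\vartheta_2})$, where $\varsigma$ is a uniform sign, independent across pairs. All other elements have $h_n=a_n$.

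It suffices to prove the bound for this prior. Indeed, multiplying the entries by independent uniform phases produces the prior of the theorem. Conditionally on those phases, they can be absorbed into the policy.

Let $(p_t,q_t)$ be the entries of $\bb_t$ on the pair, and let $z_t$ be the contribution of the pair to $\bb_t^\top\bh$. Expanding the square gives
\[
(a+a')^2-|z_t|^2=(a+a')\big[a(1-|p_t|^2)+a'(1-|q_t|^2)\big]+aa'|q_t-p_te^{j\varsigma\vartheta}|^2 .
\]
Since $a+a'+|z_t|\le4a$, it follows that
\begin{equation}\label{eq:pair}
\sum_{t\le T}(a+a'-|z_t|)\ge\frac{a'}4V_\varsigma,\qquad V_\pm=\sum_{t\le T}\big(1-|p_t|^2+|q_t-p_te^{\pm j\vartheta}|^2\big).
\end{equation}
On every trajectory, $V_++V_-\ge2\sum_t(1-|p_t|^2+|p_t|^2\sin^2\vartheta)\ge T\vartheta^2$.

Fix the signs of all other pairs, and let $\Prob_\pm$ be the laws of the trajectory for $\varsigma=\pm1$. We claim that
\begin{equation}\label{eq:two}
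\E_+V_++\E_-V_-\ge T\vartheta^2/4 .
\end{equation}
We may assume that $\E_+V_+\le T\vartheta^2$. Flipping the sign changes the mean of $y_t$ by $2ja'\sin\vartheta_2\,(p_t-q_t)$. Also, $\sum_t|p_t-q_t|^2\le2V_++2T\vartheta^2$. The chain rule for relative entropy gives
\[
\mathrm{KL}(\Prob_+\|\Prob_-)\le\frac{4a'^2\vartheta^2}{\sigma^2}\cdot4T\vartheta^2\le\frac14 .
\]
By Pinsker's inequality, the total variation distance is at most $1/2$. Hence $\Prob_+(V_+\ge T\vartheta^2/2)+\Prob_-(V_+<T\vartheta^2/2)\ge1/2$. On the second event $V_-\ge T\vartheta^2/2$, which proves \eqref{eq:two}.

By \eqref{eq:pair} and \eqref{eq:two}, the expected cumulative amplitude loss of the pair is at least $a'T\vartheta^2/32\ge\min\{a'T,\sigma\sqrt T\}/256$. The power regret in a slot is at least $\|\bh\|_1(\|\bh\|_1-|\bb_t^\top\bh|)$. By the triangle inequality, the second factor is at least the sum of the losses of the pairs. Finally, the ordering of the amplitudes gives
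\[
\sum_{i\le N/2}\min\{a_{2i}T,\sigma\sqrt T\}\ge\frac12\sum_{n=2}^N\min\{a_nT,\sigma\sqrt T\},
\]
which completes the proof.

\section{Proof of Corollary \ref{cor:opt}}\label{app:cor}

\emph{Part 1.}
Average \eqref{eq:main3} over $\bh$, using $\|\bh\|_1\le\sqrt N\|\bh\|_2$ and $\E\|\bh\|_2^i\le\kappa N^{i/2}$ for $i=1,2,3$. This gives $\cR_T\lesssim\kappa N^2(N+\sigma\sqrt T)$. Also $\cR_T\le T\E\|\bh\|_1^2\le\kappa N^2T$. Under Rayleigh fading, $\E\|\bh\|_2^3\le(N^2+N)^{3/4}\le2N^{3/2}$.

\emph{Part 2.}
Given the amplitudes, the phases are independent and uniform. The number $X$ of entries with $|h_n|\ge1$ is binomial with parameters $N$ and $1/e$. Theorem \ref{thm:low} gives
\begin{equation}\label{eq:low1}
\cR_T\ge\frac{\E[X(X-1)]}{512}\min\{T,\sigma\sqrt T\}=\frac{N(N-1)}{512e^2}\min\{T,\sigma\sqrt T\}.
\end{equation}
For the burn-in term we count observed dimensions; compare \cite{ZDV} for the ball. Under any policy, the posterior is $\CN(\bmu_t,\Sig_t)$, computed by \eqref{eq:update} from $\Sig_0=\bI$. The matrix $\bI-\Sig_{t-1}$ lies between $\mathbf 0$ and $\bI$ and has rank at most $t-1$. Hence $\E\|\bmu_{t-1}\|_2^2=\E\tr(\bI-\Sig_{t-1})\le t-1$, and
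\[
\E|\bu_t^\He\bh|^2=\E|\bu_t^\He\bmu_{t-1}|^2+\E w_t\le Nt .
\]
On the other hand, $\E\|\bh\|_1^2=N+\frac\pi4N(N-1)$. Every slot $t\le(N+1)/2$ therefore has expected regret at least $N(N-1)/4$. Thus $\cR_T\ge\frac14N(N-1)\min\{T,N/2\}$. Together with \eqref{eq:low1}, this proves Part 2.

\emph{Part 3.}
The upper bound follows from \eqref{eq:RL} and \eqref{eq:main2}. For the lower bound, let $\mathbf W$ be a diagonal unitary matrix. The map
\[
(\bh_t',\bu_t,\bmu_t,\Sig_t)\mapsto(\mathbf W\bh_t',\mathbf W\bu_t,\mathbf W\bmu_t,\mathbf W\Sig_t\mathbf W^\He)
\]
turns a run of $\mathrm{TS}(\bI,\rho)$ on $\bh$ into a run on $\mathbf W\bh$ with the same observations and received powers. Hence $\cR_T(\bh)$ depends only on the amplitudes of $\bh$, and it equals its average over uniform phases. For large $T$, Theorem \ref{thm:low} gives $\cR_T(\bh)\ge\|\bh\|_1(N-1)\sigma\sqrt T/512$, as required.

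\section{Proof of Proposition \ref{prop:growth}}\label{app:growth}

Fix $\bh$ with $a=\min\{|h_1|,|h_2|\}>0$. The unit vector $\bx=(u_{\star,1},-u_{\star,2},0,\dots,0)^\top/\sqrt2$ is orthogonal to $\bu_\star$. By \eqref{eq:ell},
\[
|\bx^\He\bu_s|^2\le|u_{s,1}-u_{\star,1}|^2+|u_{s,2}-u_{\star,2}|^2\le2\ell_s/a .
\]
Given $\cF_{s-1}$, the configuration $\bu_s$ is independent of $\bh$. Hence $\bQ_s$ is also the conditional mean of $\bu_s\bu_s^\He$ given $\cF_{s-1}$ and $\bh$. Testing both matrices against $\bx$ and applying \eqref{eq:main1} with $\rho=1$, we obtain
\begin{equation}\label{eq:lmin}
\max\Big\{\E\Big[\lambda_{\min}\Big(\sum_{s\le t}\bQ_s\Big)\,\Big|\,\bh\Big],\ \E[\lambda_{\min}(\bG_t)\mid\bh]\Big\}\le\frac{2\cL_t(\bh)}a\le\frac{2C_1}a(N+\|\bh\|_2^2)(N+\sigma\sqrt t).
\end{equation}
For $\alpha>1/2$, Markov's inequality shows that the conditional probability of $\lambda_{\min}(\sum_{s\le t}\bQ_s)>c_\alpha t^\alpha$ tends to zero for almost every $\bh$. Dominated convergence proves the first claim.

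The event $\{a\ge1,\ \|\bh\|_2^2\le3N\}$ has positive probability. On it, the right side of \eqref{eq:lmin} is at most $K_2\sqrt t$ for all $t\ge1$, where $K_2$ depends only on $N$ and $\sigma$. Since $\tr\Sig_t\ge(1+\sigma^{-2}\lambda_{\min}(\bG_t))^{-1}$, Jensen's inequality gives $\E[\tr\Sig_t\mid\bh]\ge(1+\sigma^{-2}K_2\sqrt t)^{-1}$ on this event. Thus $\E\tr\Sig_t=\Omega(t^{-1/2})$. Taking square roots and summing proves the second claim.

\end{document}
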